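# Robust regression via averaged subspace projections: the exact incoherence thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

Mukhoty, Dutta and Kar (2021) separate a signal from an adversarial corruption by alternating projections (APIS) onto two $\mu$-incoherent unions of subspaces. Their guarantee of $O(\log(1/\epsilon))$ projections requires $\mu<1/3$ when the signal subspace is known and $\mu<1/9$ otherwise. Their proof also uses an unstated assumption, that the subspaces in each union share an orthonormal basis, and without it recovery can be impossible. Under this assumption we determine how far such a guarantee extends for any algorithm.

For a known signal subspace the threshold is $1/2$. In general it is a constant $\mu_\star$, which we characterize by a matrix variational problem and locate between $0.2153$ and $0.2247$. Below $\mu_\star$, $O(\log(1/\epsilon))$ projections suffice in every dimension $n$. Above $\mu_\star$, every algorithm needs $\Omega(\sqrt n)$ projections, although the decomposition remains unique for all $\mu<1/4$. APIS itself can fail immediately above $1/3$ and $1/9$. Our algorithms replace its single projection by an average of adaptively chosen ones.

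## 1 Introduction and problem statement

Consider responses
$$y=a^*+b^*+e^*\in\mathbb R^n. \tag{1}$$
The signal $a^*$ lies in a union of subspaces $\mathscr A=\bigcup_{i\le P}A_i$, the corruption $b^*$ lies in a union $\mathscr B=\bigcup_{j\le Q}B_j$, and $e^*$ is an unmodelled error, possibly zero. The unions are *$\mu$-incoherent* if $\|\Pi_{A_i}\Pi_{B_j}\|^2\le\mu$ for all $i,j$.

Theorem 1 of Mukhoty, Dutta and Kar (2021), henceforth MDK, concerns the iteration
$$a^0=0,\qquad b^{t+1}=\Pi_{\mathscr B}(y-a^t),\qquad a^{t+1}=\Pi_{\mathscr A}(y-b^{t+1}).$$
For $e^*=0$ it asserts accuracy $\epsilon$ after $O(\log((\|a^*\|+\|b^*\|)/\epsilon))$ steps if $\mu<1/9$, or if $P=1$ and $\mu<1/3$. For which $\mu$ can *some* algorithm offer such a dimension-free guarantee from the same projections? This paper answers that question.

**Key idea:** An average of projections onto the $A_i$ is as incoherent with $\mathscr B$ as the $A_i$ are. Unlike a single projection, it can hedge between subspaces that fit the data almost equally well. Algorithm 1 uses such averages through the routine Avg of Sect. 4. Throughout,
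$$\mu_0=21-12\sqrt3=0.21539\ldots$$

> **Algorithm 1** Averaged projections
>
> Start from $a=0$ and repeat the appropriate update.
>
> *Case $P=1$.* Let $\delta=(1-2\mu)/4$.
> 1. $X\leftarrow \mathrm{Avg}_{\mathscr B}(y-a;0,\delta)$.
> 2. $a\leftarrow a+\frac{\delta}{24}\Pi_{\mathscr A}(I-X)(y-a)$.
>
> *General case.* Let $c=1-\sqrt3/2$, $\delta=(\mu_0-\mu)/4$ and $\theta=1-3\delta$.
> 1. $X\leftarrow\mathrm{Avg}_{\mathscr A}(a;c,\delta)$ and $X'\leftarrow\mathrm{Avg}_{\mathscr B}(y-a;c,\delta)$.
> 2. $m\leftarrow(I-X)a$ and $m'\leftarrow(I-X')(y-a)$.
> 3. $d\leftarrow(I+X)m'-2c\theta(I+X^{-1})m$ and $d'\leftarrow(I+X')m-2c\theta(I+X'^{-1})m'$.
> 4. $a\leftarrow a+\frac{\delta^4}{4}(d-d')$.

**What the algorithms know:** Call a union *aligned* if all its subspaces are spanned by subsets of one orthonormal basis. We assume that each union is aligned, with its own basis. An algorithm receives $y$, the bound $\mu$ and the two bases. It learns which subsets are permitted only by calling $\Pi_{\mathscr A}$ and $\Pi_{\mathscr B}$. We count these calls and assume exact real arithmetic.

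### 1.1 A key to the manuscript

1. *Is alignment a new restriction?* The proof in MDK already uses it, and their statement is false without it (Sect. 2).
2. *Could a better analysis of APIS give the same thresholds?* No. See Proposition 1.
3. *Could another algorithm do better?* No. Theorem 2 matches Theorem 1.
4. *What remains open?* We have no closed form for $\mu_\star$, and we do not decide the case $\mu=\mu_\star$. Between $\mu_0$ and $\mu_\star$ we use a second algorithm whose constants are not explicit.

## 2 A gentle introduction to the intuition behind averaging

**Why alignment is needed.** In $\mathbb R^2$ let $\mathscr A=\mathrm{span}(e_2)$ and $\mathscr B=\mathrm{span}(e_1)\cup\mathrm{span}(e_1+te_2)$. The incoherence $t^2/(1+t^2)$ can be arbitrarily small. Yet $y=e_1+te_2$ is consistent with both $a^*=0$ and $a^*=te_2$, so no algorithm recovers the signal.

The step of MDK that excludes this example is the identity $b^*-\Pi_{B^+}b^*=\Pi_{B^*\cap(B^+)^\perp}b^*$ in their Appendix A.1. It holds for all $b^*\in B^*$ exactly when $\Pi_{B^+}$ and $\Pi_{B^*}$ commute. A family of orthogonal projections commutes exactly when the corresponding union is aligned.

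**Why averaging helps.** Let $\mathscr A=\mathrm{span}\{(1,1,1)\}$ and let $\mathscr B$ be the 1-sparse vectors, so that $\mu=1/3$. Take $a^*=(1,1,1)$ and $y=(1,1,-1)$. At $a=0$ all three residuals have the same magnitude. If APIS discards the first, the other two cancel and it stays at zero. Discarding one third of each leaves $\frac23y$, whose projection onto $\mathscr A$ points towards $a^*$.

**Why the general threshold is below $1/4$.** With a bounded number of projections an algorithm may never see the true support. It may only learn how often each coordinate occurs in competing supports. The signal then splits into a mean, which the algorithm can compute, and a fluctuation, which it cannot. The constant $\mu_\star$ is the least incoherence at which the fluctuations of the signal and the corruption can cancel exactly.

## 3 Related works and our contributions in context

### 3.1 Summary of contributions

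We raise the thresholds of MDK from $1/3$ to $1/2$ and from $1/9$ to $\mu_\star$, and prove both optimal. Our projection counts also do not depend on the size of the corruption. We know of no earlier guarantee of this kind for arbitrary aligned unions beyond $1/3$ and $1/9$.

### 3.2 Projection methods

Recovery from a structured sparsity model through its projection is the subject of Baraniuk et al. (2010). Hegde and Baraniuk (2012) separate two general sets when the cosines between their secants are below $1/11$. Soltani and Hegde (2017) give thresholding algorithms for structured demixing. Liu and Barber (2020) and Traonmilin et al. (2024) ask which operator should replace hard thresholding in projected gradient descent.

**Comparison:** For aligned unions the secant cosines are at most $2\sqrt\mu$, so the condition of Hegde and Baraniuk is assured when $\mu<1/484$. The works on optimal thresholding optimize within a fixed form of iteration. Our lower bound applies to all algorithms.

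### 3.3 Convex methods

Convex demixing is well developed for ordinary sparsity (Studer et al. 2012; McCoy and Tropp 2014). In particular, if $P=1$ and $\mathscr B$ consists of *all* $k$-sparse vectors, then $\mu<1/2$ implies the $\ell_1$ null space property, by a comparison of sparsity measures like that of Gribonval and Nielsen (2007). Least absolute deviations therefore already succeeds in that case.

**Comparison:** We allow arbitrary support families and use a dimension-free number of projections. Our lower bound uses specially built families and does not restrict convex methods for ordinary sparsity.

### 3.4 Sources of our techniques

Fractional weights yield optimal breakdown points in robust mean estimation (Zhu et al. 2020; Hopkins et al. 2020). Penalties $\sum_i w_i^2/x_i$, with $x$ in a convex set, appear in Micchelli et al. (2013). Our inner loop is the method of Frank and Wolfe (1956). Lemma 8 adapts the level-set correction argument of multicalibration (Hébert-Johnson et al. 2018). The lower bound uses the polynomial construction of limited independence (Joffe 1974). Matching an algorithm and a lower bound through one extremal problem is in the spirit of Raghavendra (2008).

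## 4 Averaged projections onto incoherent subspaces

**Adversary model:** The recovery guarantees hold for every triple $(a^*,b^*,e^*)$ and every way of breaking ties in the projections. The adversary may thus be fully adaptive.

**Notation:** $\|\cdot\|$ is the Euclidean or operator norm. Coordinates refer to the basis of the union under discussion. Its family of permitted supports is $\mathcal S$. We close $\mathcal S$ under subsets, which changes neither the union nor $\mu$. For $S\subseteq[n]$ we write $\mathbf 1_S$ for the indicator, $\Pi_S$ for the coordinate projection, and $z_S=\Pi_Sz$. Let
$$K_{\mathscr A}=\mathrm{conv}\{\Pi_S:S\in\mathcal S\}.$$
We identify a diagonal matrix $X$ with its diagonal $x$. If $x\in K_{\mathscr A}$ and $0\le\tilde x\le x$, then $\tilde x\in K_{\mathscr A}$.

**Averaging:** For $\lambda\ge0$, the support of $\Pi_{\mathscr A}((\sqrt{\lambda_i})_i)$ maximizes $\langle\lambda,\mathbf 1_S\rangle$ over $\mathcal S$. One projection therefore maximizes a nonnegative linear function over $K_{\mathscr A}$. This gives the following routine, constructed in Appendix A.1.

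**Lemma 1** *Let $z\in\mathbb R^n$, $c\in[0,1]$ and $0<\delta\le1/4$. A routine $\mathrm{Avg}_{\mathscr A}(z;c,\delta)$ uses $O(\delta^{-16})$ projections and returns $X\in\delta I+(1-\delta)K_{\mathscr A}$ with the following property. Put $o_i=(1-x_i)/x_i$ and $m=(I-X)z$. Then, for every $S\in\mathcal S$ with indicator $s$,*
$$\sum_i z_i^2(o_i+co_i^2)(s_i-x_i)\le2\delta\|z_{S^c}\|^2, \tag{2}$$
$$\|m\|^2\le(2+2\delta+c/\delta)\|z_{S^c}\|^2. \tag{3}$$

We have not optimized the powers of $\delta$, and we make no claim about practical speed.

## 5 Applications and projection details

A single subspace is always aligned, so linear regression and low-rank kernel regression are covered. So are ordinary, block, burst and tree sparsity in any orthonormal basis. Apart from the projections, Algorithm 1 needs only changes of basis and coordinatewise arithmetic.

**Kernel regression:** Suppose the signal lies in the top $s$ eigenvectors of a Gram matrix $G$. Let $\Lambda$ be the largest norm of a principal submatrix of $G$ indexed by a permitted corruption support. Since $\Pi_{\mathscr A}\preceq G/\lambda_s(G)$, we can take $\mu=\Lambda/\lambda_s(G)$. The condition $3\Lambda<\lambda_s(G)$ of MDK becomes $2\Lambda<\lambda_s(G)$.

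**Signal transforms:** Suppose all inner products between the two bases have magnitude at most $n^{-1/2}$, and the supports have sizes at most $s$ and $k$. Then we can take $\mu=sk/n$. The condition $sk<n/9$ becomes $sk<\mu_\star n$, for any two support families.

## 6 Recovery guarantees and their optimality

### 6.1 The threshold

**Definition 1** A *template* consists of real $r\times r$ matrices $\Xi,\Xi',N,T$, for any $r\geq 1$. The matrices $\Xi,\Xi'$ are diagonal with entries in $[0,1]$, while $\|N\|=1$ and $\|T\|\le1$. Put
$$E_0=\begin{pmatrix}\Xi^{1/2}&0\\0&\Xi^{1/2}\end{pmatrix},\qquad E_1=\begin{pmatrix}(I-\Xi)^{1/2}\\ \Xi^{1/2}\end{pmatrix},$$
and define $E_0',E_1'$ from $\Xi'$ in the same way. The *value* of the template is
$$\max_{i,j\in\{0,1\}}\big\|E_i^\top\,\mathrm{diag}(N,T)\,E_j'\big\|^2 .$$
The constant $\mu_\star$ is the infimum of the values of all templates.

In the language of Sect. 2, $\Xi$ and $\Xi'$ list frequencies of coordinates. The matrix $N$ correlates the fluctuations and $T$ correlates the means. The true support is represented by $E_1$, and a competing support by $E_0$.

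### 6.2 Recovery

**Theorem 1** *Let $y$ follow (1), with $\mathscr A,\mathscr B$ aligned and $\mu$-incoherent. Let $\epsilon>0$.*

*(a) If $P=1$ and $\mu<1/2$, Algorithm 1 reaches $\|a-a^*\|\le\epsilon+C\|e^*\|$ within $C\log(2+\|a^*\|/\epsilon)$ projections. Here $C$ is polynomial in $1/(1/2-\mu)$.*

*(b) For arbitrary $P,Q$ and $\mu<\mu_0$, the same holds with $C$ polynomial in $1/(\mu_0-\mu)$.*

*(c) For arbitrary $P,Q$, $\mu<\mu_\star$ and $e^*=0$, a deterministic algorithm reaches $\|a-a^*\|\le\epsilon$ within $C\log(2+\|a^*\|/\epsilon)$ projections. Here $C$ depends only on $\mu$.*

*Proof (Sketch)* For (a) and (b), we apply (2) to the unknown true support. Combined with three scalar inequalities, it shows that the update is positively correlated with $a^*-a$. For (c), we construct a bounded list of directions. If none were correlated with $a^*-a$, the instance would yield a template of value below $\mu_\star$. Appendices A and B contain the full proofs.

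### 6.3 Optimality

**Theorem 2** *(a) For $P=1$ and $\mu=1/2$, there are aligned unions for which $y=a^*+b^*$ does not determine $a^*$.*

*(b) Let $\mu>\mu_\star$. For infinitely many $n$ there is a distribution on aligned $\mu$-incoherent instances, with $e^*=0$ and $\|a^*\|,\|b^*\|=O_\mu(1)$, with the following property. Any randomized algorithm that attains $\|a-a^*\|\le1/2$ with probability at least $1/2$ needs $\Omega_\mu(\sqrt n)$ projections.*

*(c) We have $\mu_0\le\mu_\star<0.2247$.*

**Proposition 1** *For every $\mu>1/9$ there is an aligned, noiseless, $\mu$-incoherent instance on which APIS does not converge to $a^*$. For every $\mu>1/3$ there is one with $P=1$.*

These are proved in Appendices C and D.

# Appendix

## A Recovery by averaged projections: a proof of Theorem 1(a,b)

### A.1 The averaging routine

We first prove a general statement that Appendix B also uses.

**Lemma 2** *Let $z\in\mathbb R^n$ and $0<\delta\le1\le L$, and let $\varphi_i:[0,1]\to[0,L]$ be $L$-Lipschitz. With $O((L/\delta)^4)$ projections one can find $x\in K_{\mathscr A}$ such that, for every $S\in\mathcal S$ with indicator $s$,*
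$$\sum_i z_i^2\varphi_i(x_i)(s_i-x_i)\le2\delta\|z_{S^c}\|^2 .$$

*Proof* Put $\psi_i=\varphi_i+\delta\in[\delta,2L]$ and $R=\mathrm{dist}(z,\mathscr A)$. Define
$$W(x)=\sum_i z_i^2(1-x_i),\qquad F(x)=\sum_i z_i^2\int_{x_i}^1\psi_i ,$$
so that $0\le\delta W\le F\le2LW$. Start at the indicator of the support of $\Pi_{\mathscr A}(z)$, where $W=R^2$.

At a point $x$, set $\lambda_i=z_i^2\psi_i(x_i)$ and use one projection to find an indicator $\hat s$ maximizing $\langle\lambda,\hat s\rangle$. Let
$$\gamma=\langle\lambda,\hat s-x\rangle,\qquad D=\sum_i z_i^2(\hat s_i-x_i)^2.$$
Stop if $\gamma\le\delta R^2$. If $R=0$, this happens immediately. Otherwise move to $x+t(\hat s-x)$ with $t=\min\{1,\gamma/(LD)\}$. Then $F$ decreases by at least
$$t\gamma-Lt^2D/2\ge\min\{\gamma/2,\ \gamma^2/(2LD)\}.$$

Since $F$ never increases, $W(x)\le(2L/\delta)R^2$. When $\gamma>0$ we also have
$$\delta W(\hat s)\le\langle\lambda,\mathbf 1-\hat s\rangle\le\langle\lambda,\mathbf 1-x\rangle\le2LW(x).$$
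Hence $D\le W(x)+W(\hat s)\le6(L/\delta)^2R^2$. Each move thus lowers $F$ by at least $\delta^4R^2/(12L^3)$, and there are at most $24(L/\delta)^4$ moves.

On stopping, the sum in the statement is at most $\delta R^2+\delta\sum_i z_i^2(x_i-s_i)$. Each of these two terms is at most $\delta\|z_{S^c}\|^2$. ∎

*Proof of Lemma 1* Let $\varphi(t)=o+co^2$, where $o=(1-x)/x$ is evaluated at $x=\delta+(1-\delta)t$. Apply Lemma 2 with $\varphi_i=\varphi$ and $L=3\delta^{-3}$ to get $\tilde x$, and return $x=\delta\mathbf 1+(1-\delta)\tilde x$. Since $s-x\le(1-\delta)(s-\tilde x)$, inequality (2) follows.

Next use $(1-x_i)^2\le o_i(1-x_i)$, and move the terms of (2) with $i\notin S$ to the right. This gives
$$\|m_S\|^2\le\sum_{i\notin S}z_i^2\big((o_i+co_i^2)x_i+2\delta\big)\le(1+c/\delta+2\delta)\|z_{S^c}\|^2 .$$
Adding $\|m_{S^c}\|^2\le\|z_{S^c}\|^2$ proves (3). ∎

### A.2 Some pre-calculations

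**Lemma 3** *Let $0\preceq Y,Y'\preceq I$. Suppose $Y\preceq X+\delta I$ and $Y'\preceq X'+\delta I$ with $X\in K_{\mathscr A}$ and $X'\in K_{\mathscr B}$. Then $\|Y^{1/2}Y'^{1/2}\|^2\le\mu+2\delta$.*

*Proof* The left side equals both $\lambda_{\max}(Y'^{1/2}YY'^{1/2})$ and $\lambda_{\max}(Y^{1/2}Y'Y^{1/2})$. It is therefore at most $\|X^{1/2}X'^{1/2}\|^2+2\delta$. It is also convex in each argument separately, and is at most $\mu$ at every pair of permitted projections. ∎

**Lemma 4** *Let $x\in(0,1]$ and $s\in\{0,1\}$. Let $u,z\in\mathbb R$, with $u=-z$ if $s=0$. Put $o=(1-x)/x$, $m=(1-x)z$ and $f=(1-x)(u+z)$. Then*
$$u^2\le(s+x)u^2-2um+z^2o(s-x), \tag{4}$$
$$f^2\le(1-x)u^2+z^2o(s-x), \tag{5}$$
$$m^2/x\le f^2-2o\,um+z^2o^2(s-x). \tag{6}$$

*Proof* For $s=0$ all three are equalities. For $s=1$, the right side minus the left side is $(u-oz)^2$ multiplied by $x$, $x(1-x)$ and $(1-x)^2$ respectively. ∎

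We apply this coordinatewise when $u+z$ is supported on a set $S$ with indicator $s$. In that situation $\|z_{S^c}\|\le\|u\|$.

### A.3 Convergence analysis for $P=1$

**Lemma 5** *For $P=1$ and $\mu<1/2$, an update $a\mapsto a^+$ satisfies*
$$\|a^+-a^*\|^2\le(1-\delta^2/96)\|a-a^*\|^2+2\|e^*\|^2 .$$

*Proof* Put $p=a-a^*\in\mathscr A$, $z=y-a$, $m=(I-X)z$ and $u=b^*-z=p-e^*$. Let $S$ be the support of $b^*$. Summing (4) and using (2) with $c=0$ gives
$$-2\langle u,m\rangle\ge\langle u,Hu\rangle,\qquad H=(1-2\delta)I-\Pi_S-X .$$
We have $\|H\|\le2$. Incoherence gives $\langle p,Hp\rangle\ge(1-2\mu-3\delta)\|p\|^2=\delta\|p\|^2$. By (3), $\|m\|^2\le3\|u\|^2$. Consequently
$$-2\langle p,m\rangle\ge\delta\|p\|^2-8\|p\|\|e^*\|-6\|e^*\|^2\ge\frac\delta2\|p\|^2-\frac{34}\delta\|e^*\|^2 .$$
With $\eta=\delta/24$, the new squared error is at most $\|p\|^2+2\eta\langle p,m\rangle+\eta^2\|m\|^2$. Inserting the last display and $\|m\|^2\le6\|p\|^2+6\|e^*\|^2$ proves the claim. ∎

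Iterating this bound and counting projections by Lemma 1 proves Theorem 1(a).

### A.4 Convergence analysis for the general case

Put $u=a^*-a$, $v=b^*-(y-a)$ and $\Phi=\|u\|^2+\|v\|^2$. Note that $u+v=-e^*$.

**Lemma 6** *For $\mu<\mu_0$, an update satisfies $\Phi^+\le(1-\delta^5/4)\Phi+\|e^*\|^2/2$.*

*Proof* Let $\rho=\sqrt{\mu_0}=2\sqrt3-3$. The parameters satisfy
$$\rho=1-4c,\qquad\rho^2=12c^2,\qquad\mu+2\delta\le\theta^2\rho^2,\qquad\theta(1+2\delta)\le1-\delta .$$

*Step 1: applying incoherence.* Define
$$f=(I-X)a^*,\qquad g=Xu,\qquad h=g-m/2,$$
and define $f',g',h'$ from $b^*,v,X',m'$ in the same way. Consider
$$J=\langle f,f'\rangle+\langle f,h'\rangle+\langle h,f'\rangle+\langle g,g'\rangle .$$
On substituting $f=u+m-g$ and $f'=v+m'-g'$, the terms $\langle m,m'\rangle$ cancel and we obtain
$$2J=2\langle u,v\rangle+\langle u,(I+X)m'\rangle+\langle v,(I+X')m\rangle. \tag{7}$$

Write $\|w\|_X=\|X^{-1/2}w\|$. The supports of $f,f'$ lie inside those of $a^*,b^*$. Apply Lemma 3 with $Y$ equal to $X$ or to the projection onto the support of $a^*$, and likewise for $Y'$. This gives
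$$|J|\le\theta\rho\big(\|f\|\|f'\|+\|f\|\|h'\|_{X'}+\|h\|_X\|f'\|+\|g\|_X\|g'\|_{X'}\big).$$
Use $2\alpha\beta\le\alpha^2+\beta^2$ on the outer terms and $2\rho\alpha\beta\le3c\alpha^2+4c\beta^2$ on the middle ones. Then
$$2|J|\le\theta(\mathcal E+\mathcal E'),\qquad \mathcal E=(1-c)\|f\|^2+4c\|h\|_X^2+(1-4c)\|g\|_X^2, \tag{8}$$
where $\mathcal E'$ is the primed counterpart of $\mathcal E$.

*Step 2: bounding $\mathcal E$.* Let $z=a$ and let $s$ indicate the support of $a^*$. We expand $\mathcal E$ and apply (6), then (5), then (2):
$$\begin{aligned}
\mathcal E&=\sum_i\big[(1-c)f_i^2+x_iu_i^2-4cu_im_i+cm_i^2/x_i\big]\\
&\le\sum_i\big[u_i^2-2c(2+o_i)u_im_i+z_i^2(o_i+co_i^2)(s_i-x_i)\big]\\
&\le(1+2\delta)\|u\|^2-2c\langle u,(I+X^{-1})m\rangle .
\end{aligned}$$
The same argument bounds $\mathcal E'$. Combining these bounds with (7), (8) and $-2\langle u,v\rangle=\Phi-\|e^*\|^2$ gives
$$\langle u,d\rangle+\langle v,d'\rangle\ge\delta\Phi-\|e^*\|^2. \tag{9}$$

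*Step 3: the update.* Since $\delta<0.054$ and $c<0.134$, inequality (3) gives $\|m\|\le\delta^{-1/2}\|u\|$ and $\|m'\|\le\delta^{-1/2}\|v\|$. Hence
$$\|d\|+\|d'\|\le(2+4c/\delta)(\|m\|+\|m'\|)\le\delta^{-3/2}\sqrt{2\Phi}.$$
Together with (9), this yields
$$\begin{aligned}
\langle u-v,d-d'\rangle&=2\langle u,d\rangle+2\langle v,d'\rangle+\langle e^*,d+d'\rangle\\
&\ge2\delta\Phi-2\|e^*\|^2-\delta^{-3/2}\sqrt{2\Phi}\,\|e^*\|\\
&\ge\delta\Phi-\delta^{-4}\|e^*\|^2 .
\end{aligned}$$
Finally, $\Phi^+=\Phi-2\eta\langle u-v,d-d'\rangle+2\eta^2\|d-d'\|^2$ with $\eta=\delta^4/4$. The last two displays give the claim. ∎

Initially $\Phi\le3\|a^*\|^2+2\|e^*\|^2$. Iterating Lemma 6 proves Theorem 1(b).

## B Reaching the exact threshold: a proof of Theorem 1(c)

In this appendix $e^*=0$ and $\mu<\mu_\star$. In particular $\mu<0.225$, by the explicit template in Appendix C.2.

### B.1 An observable measure of error

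Two projections suffice to compute $R(a)=\big(\mathrm{dist}(a,\mathscr A)^2+\mathrm{dist}(y-a,\mathscr B)^2\big)^{1/2}$.

**Lemma 7** *For every $a$, we have $R(a)/\sqrt2\le\|a-a^*\|\le6R(a)$.*

*Proof* Both distances are at most $\|a-a^*\|$, which proves the first inequality.

Let $w=\Pi_{\mathscr A}(a)-a^*$ and $w'=\Pi_{\mathscr B}(y-a)-b^*$. By alignment, each is a sum of two orthogonal members of its union. Hence $|\langle w,w'\rangle|\le2\sqrt\mu\|w\|\|w'\|$, and
$$(1-4\mu)\|w\|^2\le\|w+w'\|^2\le2R(a)^2 .$$
So $\|a-a^*\|\le R(a)+\|w\|\le(1+\sqrt{20})R(a)$. ∎

The last display also shows that the decomposition is unique whenever $\mu<1/4$.

### B.2 A short list of calibrated averages

Fix an integer $r\ge2$. Each $x\in K_{\mathscr A}$ partitions the coordinates into *bins*
$$I_j=\{i:(j-1)/r\le x_i<j/r\}\quad(1\le j<r),\qquad I_r=\{i:x_i\ge1-1/r\}.$$

**Lemma 8** *Let $\tau\in(0,1)$ and $z\ne a^*$. Put $u=a^*-z$ and let $S$ be the support of $a^*$. From $z$ one can compute a list of points of $K_{\mathscr A}$, one of which satisfies*
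$$\|z_{I_j}\|\le3r\|u\|,\qquad\|z_{I_j\cap S}\|^2\le\frac jr\|z_{I_j}\|^2+\tau\|u\|^2\qquad\text{for all }j<r. \tag{10}$$
*The length of the list and the number of projections are bounded in terms of $r$ and $\tau$ alone.*

*Proof* Put $\eta=\tau/(9r^2)$ and $\delta=\tau^2/(72r^2)$. The list consists of all nodes of a tree of depth $\lceil36r^2/\tau^2\rceil+1$. The root is the indicator of the support of $\Pi_{\mathscr A}(z)$.

A node $x$ has one child for each $j<r$. To form it, put $w=x+\eta\mathbf 1_{I_j}$. Apply Lemma 2 with $\varphi_i(t)=(w_i-t)_+$ and $L=2$ to obtain $\tilde x$. The child is the coordinatewise minimum $x^+=\min(\tilde x,w)$, which lies in $K_{\mathscr A}$.

For the analysis, scale so that $\|u\|=1$. Let $s=\mathbf 1_S$ and $\langle f,g\rangle_z=\sum_iz_i^2f_ig_i$, with seminorm $\|\cdot\|_z$. At the root,
$$\|x-s\|_z^2\le\mathrm{dist}(z,\mathscr A)^2+\|z_{S^c}\|^2\le2.$$

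Consider any node with $\|x-s\|_z^2\le2$. It has $\|\mathbf 1-x\|_z\le\sqrt2+1<3$. Since $1-x_i>1/r$ on $I_j$ for $j<r$, the first part of (10) holds.

If the second part fails for some $j$, then $\langle\mathbf 1_{I_j},s-x\rangle_z>\tau$. For the corresponding child,
$$\|w-s\|_z^2\le\|x-s\|_z^2-2\eta\tau+9r^2\eta^2=\|x-s\|_z^2-\frac{\tau^2}{9r^2}.$$
Lemma 2 gives $\langle w-x^+,s-x^+\rangle_z=\langle(w-\tilde x)_+,s-\tilde x\rangle_z\le2\delta$. Therefore
$$\|x^+-s\|_z^2\le\|w-s\|_z^2+4\delta\le\|x-s\|_z^2-\frac{\tau^2}{18r^2}.$$
Starting from the root, this decrease can occur at most $36r^2/\tau^2$ times. Some node therefore satisfies (10). ∎

### B.3 Calibrated averages reveal a descent direction

Fix $r$ with $\mu+2/r<\mu_\star$. For an estimate $a\ne a^*$, put
$$z=a,\qquad z'=y-a,\qquad u=a^*-z,\qquad v=b^*-z'=-u.$$
Given $X\in K_{\mathscr A}$ and $X'\in K_{\mathscr B}$, let $\Pi_j,\Pi_j'$ project onto their bins. Put $z_j=\Pi_jz$ and $z_j'=\Pi_j'z'$ for $j<r$, and put $z_r=z_r'=0$. The *test vectors* are
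$$z_j,\qquad z_k',\qquad\Pi_jz_k',\qquad\Pi_k'z_j\qquad(1\le j,k\le r).$$
The algorithm can compute all of them.

**Lemma 9** *There is $\tau\in(0,1)$, depending only on $\mu$ and $r$, with the following property. If $X$ satisfies (10) for $(z,a^*)$ and $X'$ satisfies (10) for $(z',b^*)$, then some test vector $f$ has $|\langle u,f\rangle|>\tau\|u\|^2$.*

*Proof* Suppose not. Then there is a sequence of counterexamples, of arbitrary dimensions, with $\|u\|=1$ and $\tau\to0$. Put $u_j=\Pi_ju$ and $v_k=\Pi_k'v$.

Consider two kinds of combinations, each with an assigned *size*:

- $\sum_{j<r}t_j(u_j+z_j)$, whose size is its norm;
- $\sum_{j\le r}\sqrt{j/r}\,f_j$ with $f_j\in\mathrm{span}(u_j,z_j)$, whose size is $(\sum_j\|f_j\|^2)^{1/2}$.

A combination of the first kind is supported inside the support of $a^*$, because $u_j+z_j=\Pi_ja^*$. One of the second kind equals $Y^{1/2}\sum_jf_j$, where $Y=\sum_j(j/r)\Pi_j\preceq X+I/r$. Define combinations of $v_k,z_k'$ in the same way. By Lemma 3, any two combinations $w,w'$ from opposite sides satisfy
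$$|\langle w,w'\rangle|\le\sqrt{\mu+2/r}\;\mathrm{size}(w)\,\mathrm{size}(w'). \tag{11}$$

The $4r$ vectors $u_j,z_j,v_k,z_k'$ have norms at most $3r$. Pass to a subsequence on which their Gram matrix converges. From now on the same symbols denote vectors realizing the limit. For fixed coefficients, (11) is a closed condition on the Gram matrix, so it still holds.

Vectors from different bins on the same side remain orthogonal, and $\sum_ju_j=-\sum_kv_k$ remains a unit vector. Because all test inner products tend to zero,
$$u_j\perp z_j,\qquad v_k\perp z_k',\qquad u_j\perp z_k',\qquad v_k\perp z_j. \tag{12}$$

For $j<r$, put $\xi_j=\|z_j\|^2/(\|u_j\|^2+\|z_j\|^2)$, with $0/0=0$. Put $\xi_r=1$. Before the limit, Cauchy–Schwarz on the support of $a^*$ and (10) gave
$$\langle u_j+z_j,z_j\rangle^2\le\|u_j+z_j\|^2\Big(\frac jr\|z_j\|^2+\tau\Big)\qquad(j<r).$$
In the limit this says that $\xi_j\le j/r$. Define $\xi_k'$ likewise, and let $\Xi=\mathrm{diag}(\xi)$ and $\Xi'=\mathrm{diag}(\xi')$.

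Let $U$ have as columns the normalizations of $u_1,\dots,u_r,z_1,\dots,z_r$, leaving zero vectors as zero. Define $U'$ from $v_k,z_k'$ likewise. Both matrices are contractions, and (12) gives $U^\top U'=\mathrm{diag}(N,T)$ with $\|N\|,\|T\|\le1$. Moreover $\sum_{j,k}\|u_j\|N_{jk}\|v_k\|=-1$, so $\|N\|=1$. Thus $(\Xi,\Xi',N,T)$ is a template.

For $j<r$, column $j$ of $UE_1$ is the normalization of $u_j+z_j$. Column $r$ is zero. So $UE_1$ maps unit vectors to combinations of the first kind of size at most one. Since $\xi_j\le j/r$, the matrix $UE_0$ maps unit vectors to combinations of the second kind of size at most one. The same holds on the primed side.

By (11), the template has value at most $\mu+2/r<\mu_\star$. This contradicts Definition 1. ∎

### B.4 The algorithm

Let $\sigma=\tau/(3r)$. Given $a$, stop if $R(a)=0$. Otherwise compute the lists of Lemma 8 for $(z,\mathscr A)$ and $(z',\mathscr B)$. For every pair of list members and every nonzero test vector $f$, form the two candidates
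$$a\pm\sigma t f/\|f\|,\qquad t=R(a)/\sqrt2 .$$

For a pair satisfying (10), all test vectors have norm at most $3r\|u\|$. By Lemma 9, some $\pm f/\|f\|$ therefore has inner product at least $\sigma\|u\|$ with $u$. Lemma 7 gives $\|u\|^2/72\le t^2\le\|u\|^2$. The squared error of the corresponding candidate is thus at most
$$\|u\|^2-2\sigma^2t\|u\|+\sigma^2t^2\le(1-\sigma^2/72)\|u\|^2 .$$

Apply this construction recursively to all candidates, to a depth $D$ with $(1-\sigma^2/72)^{D/2}\le1/17$. Among all points generated, keep one with the least $R$. By Lemma 7 its error is at most $6\sqrt2\|u\|/17<\|u\|/2$.

This halves the error with a number of projections that depends only on $\mu$. Starting from $a=0$ and repeating proves Theorem 1(c). ∎

## C Lower bounds: a proof of Theorem 2

For part (a), take $\mathscr A=\mathrm{span}\{(1,1)\}$ and 1-sparse corruptions. Then $\mu=1/2$, and $(0,0)+(1,0)=(1,1)+(0,-1)$.

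### C.1 From a template to a hard instance

Let $\mu>\mu_\star$ and choose a template of value $\nu<\mu$. The value is continuous in $\Xi,\Xi'$. We may therefore assume that their entries $\xi_j,\xi_j'$ lie in $\{1/p,\dots,(p-1)/p\}$ for some prime $p$. Fix an integer $k\ge3$ with $\nu+6/\sqrt k\le\mu$. Let $q\ge k$ be a power of $p$. Only $q$ will grow.

**Coordinates.** Let $\Omega=\mathbb F_p\times\mathbb F_q^2$, with the uniform measure. For each *letter* $\omega\in\mathbb F_q$, define
$$t_\omega(\gamma_0,\gamma_1,\gamma_2)=\gamma_0+\mathrm{Tr}(\gamma_1\omega+\gamma_2\omega^2)\in\mathbb F_p .$$
Any three of these linear forms are linearly independent, by the Vandermonde determinant and the nondegeneracy of the trace. Hence they are uniform and 3-wise independent.

Let $\chi_{j\omega}$ indicate the event $t_\omega\in\{0,\dots,p\xi_j-1\}$, which has probability $\xi_j$. For an extra symbol $\diamond$, put $\chi_{j\diamond}=1$.

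In $H=\mathbb R^{[r]\times[k]\times\Omega}$, let $g_j$ be the normalized indicator of $\{j\}\times[k]\times\Omega$. Using pointwise products, put
$$h_{j\omega}=\frac{g_j(\chi_{j\omega}-\xi_j)}{\sqrt{\xi_j(1-\xi_j)}}\qquad(\omega\in\mathbb F_q).$$
The vectors $h_{j\omega},g_j$ are orthonormal. Let $\Gamma$ have them as rows, arranged in $q$ letter blocks $(h_{j\omega})_j$ followed by a final block $(g_j)_j$. Build $H',\Gamma'$ from $\Xi'$ in the same way.

Put $M=\mathrm{diag}(N,\dots,N,T)$. Since $\Gamma^\top M\Gamma'$ is a contraction, $H$ and $H'$ embed isometrically in $\mathbb R^n$, with $n=2rkpq^2$, so that
$$\langle w,w'\rangle=(\Gamma w)^\top M\,\Gamma'w'\qquad(w\in H,\ w'\in H').$$
Extend the coordinate basis of each space to an orthonormal basis of $\mathbb R^n$.

**Supports.** For a word $(\omega_1,\dots,\omega_k)$ over $\mathbb F_q\cup\{\diamond\}$, let
$$S(\omega_1,\dots,\omega_k)=\{(j,l,\gamma):\chi_{j\omega_l}(\gamma)=1\}.$$
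Call this support *public* if the word consists of one $\diamond$ and $k-1$ distinct letters. Write $S_\omega=S(\omega,\dots,\omega)$.

Choose a secret letter $\zeta$ uniformly at random. The union $\mathscr A_\zeta$ is generated by the public supports and $S_\zeta$. Define $\mathscr B_\zeta$ in $H'$ in the same way, with the same $\zeta$. Both unions are aligned.

**Incoherence.** The incoherence of supports $S,S'$ equals $\|Y^{1/2}MY'^{1/2}\|^2$, where $Y=\Gamma\Pi_S\Gamma^\top$ and $Y'=\Gamma'\Pi_{S'}\Gamma'^\top$. As in Lemma 3, this quantity is 1-Lipschitz in each of $Y$ and $Y'$.

Let $\bar Y=\mathrm{diag}(\Xi,\dots,\Xi)$ and $Y_\omega=\Gamma\Pi_{S_\omega}\Gamma^\top$. By 3-wise independence, $Y_\omega$ agrees with $\bar Y$ except on each pair $(h_{j\omega},g_j)$. There it equals
$$\begin{pmatrix}1-\xi_j&\sqrt{\xi_j(1-\xi_j)}\\ \sqrt{\xi_j(1-\xi_j)}&\xi_j\end{pmatrix}.$$
Thus, on block $\zeta$ together with the final block, $Y_\zeta$ equals $E_1E_1^\top$ and $\bar Y$ equals $E_0E_0^\top$. On each other block both equal $\Xi$, and $\|\Xi^{1/2}N\Xi'^{1/2}\|^2\le\nu$. It follows that
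$$\|Y^{1/2}MY'^{1/2}\|^2\le\nu\qquad\text{for }Y\in\{Y_\zeta,\bar Y\},\ Y'\in\{Y_\zeta',\bar Y'\}.$$

The rows of $\Gamma$ do not depend on $l$. A public support therefore has $Y=\frac1k(I+\sum_\omega Y_\omega)$, where the sum runs over its $k-1$ letters. In $Y-\bar Y$, the diagonal part has norm at most $2/k$ and the off-diagonal part has norm at most $1/(2\sqrt k)$. So $\|Y-\bar Y\|\le3/\sqrt k$. The two unions consequently have incoherence at most $\nu+6/\sqrt k\le\mu$.

**Signals.** Choose unit vectors $\alpha,\beta$ with $\alpha^\top N\beta=-1$, and put
$$a_\zeta=\sum_j\alpha_j\Big(h_{j\zeta}+\sqrt{\tfrac{\xi_j}{1-\xi_j}}\,g_j\Big)=\sum_j\frac{\alpha_jg_j\chi_{j\zeta}}{\sqrt{\xi_j(1-\xi_j)}} .$$
Define $b_\zeta\in H'$ from $\beta$ likewise. These vectors are supported on the secret supports and have norms at most $\sqrt p$.

The unit vectors $\sum_j\alpha_jh_{j\zeta}$ and $\sum_j\beta_jh_{j\zeta}'$ have inner product $-1$, so they cancel. Hence $y=a_\zeta+b_\zeta$ does not depend on $\zeta$. On the other hand, $\|a_\zeta-a_{\omega}\|=\sqrt2$ for $\omega\ne\zeta$.

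**Queries.** Let the projections break ties lexicographically among nearest points. The component of a query to $\Pi_{\mathscr A}$ orthogonal to $H$ has no effect, so consider a query $w\in H$. Put $V(\omega)=\|w_{S_\omega}\|^2$ and *mark* $k-1$ letters with the largest values of $V$.

Form a word from the marked letters and $\diamond$. Its $k$ cyclic shifts give public supports $S$, and the average of $\|w_S\|^2$ over them is
$$\frac1k\Big(\|w\|^2+\sum_{\omega\text{ marked}}V(\omega)\Big).$$
If $\zeta$ is unmarked, this exceeds $V(\zeta)$ unless both quantities equal $\|w\|^2$. In the latter case $w$ already lies in the public union. Either way, the answer to the query is the same as for the public union alone. The same reasoning applies to $\Pi_{\mathscr B}$.

Fix the random seed of an algorithm making at most $\ell$ queries, and run it against the public unions. This marks at most $k\ell$ letters. For every unmarked $\zeta$, the real execution has the same answers and the same output. That output is within $1/2$ of at most one $a_\zeta$.

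The success probability is thus at most $(k\ell+1)/q$, also after averaging over seeds. Since $q=\sqrt{n/(2rkp)}$, part (b) follows. ∎

### C.2 Locating the threshold

If $\mu_\star<\mu_0$, then Theorems 1(b) and 2(b) contradict each other at any $\mu$ in between. Hence $\mu_\star\ge\mu_0$.

For the upper bound, take $\Xi=\Xi'=\mathrm{diag}(1/6,1)$, $T=\mathrm{diag}(-1,0)$ and
$$N=I-ww^\top=\begin{pmatrix}0.768639&0.37037\\0.37037&0.4071\end{pmatrix},\qquad w=(0.481,-0.77)^\top .$$
Since $\|w\|<1$, we have $N\succeq0$ and $\|N\|=1$. We check the matrices in Definition 1.

- For $(i,j)=(1,1)$, the only nonzero entry is $\frac56N_{11}-\frac16=0.47386\ldots$
- For $(1,0)$, there is one nonzero row. Its squared norm is $\frac5{36}N_{11}^2+\frac56N_{12}^2+\frac1{36}=0.22414\ldots$ The case $(0,1)$ is the transpose.
- For $(0,0)$, the block from $T$ has norm $1/6$. The block $\Xi^{1/2}N\Xi^{1/2}$ is positive semidefinite with diagonal entries below $0.474$. Its norm is below $0.474$ because
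$$(0.474-N_{11}/6)(0.474-N_{22})>0.0231>N_{12}^2/6 .$$

Therefore $\mu_\star\le0.474^2<0.2247$, which proves part (c). ∎

## D Where APIS fails: a proof of Proposition 1

**Known signal subspace.** Let $t>1$ and $\mathscr A=\mathrm{span}\{(t,1,1)\}$, with 1-sparse corruptions. The incoherence $t^2/(t^2+2)$ tends to $1/3$ as $t\downarrow1$. Take $a^*=(t,1,1)$ and $b^*=(0,0,-2)$. Then $b^1=(t,0,0)$ and $a^1=\Pi_{\mathscr A}(0,1,-1)=0$, so APIS stays at zero.

**General case.** For small $\kappa>0$, choose orthonormal systems $e_0,e_1,e_2$ and $f_1,f_2$ with
$$\langle e_0,f_j\rangle=-\kappa,\qquad\langle e_1,f_j\rangle=\langle e_2,f_j\rangle=-1/3 .$$
They exist because this matrix of inner products has norm below one. Let
$$\mathscr A=\mathrm{span}(e_0,e_1)\cup\mathrm{span}(e_0,e_2),\qquad\mathscr B=\mathrm{span}(f_1)\cup\mathrm{span}(f_2).$$
The incoherence is $\mu=1/9+\kappa^2$. Choose $\sigma$ with $(1/3+\kappa^2)^{-1}<\sigma<3$ and put $\alpha=3(1-\mu\sigma)$, so that $0<\alpha<2\sigma/3$. Take
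$$a^*=(\mu\sigma/\kappa)e_0+\alpha e_1,\qquad b^*=(\sigma-1)f_1 .$$

Suppose $\langle a^*-a^t,f_j\rangle=-1$ for $j=1,2$, as is true at $t=0$. Then $y-a^t$ has $f$-coordinates $(\sigma-2,-1)$, so $b^{t+1}=-f_2$.

The $e_1$ and $e_2$ coordinates of $y-b^{t+1}$ are $\alpha-\sigma/3$ and $-\sigma/3$. The second is larger in magnitude, so APIS selects $\mathrm{span}(e_0,e_2)$ and
$$a^*-a^{t+1}=\kappa\sigma e_0+\alpha e_1+(\sigma/3)e_2 .$$
This vector again has inner product $-1$ with both $f_j$. By induction the error is at least $\alpha$ at every step. ∎
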